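# A short proof of adaptive second order minimaxity in partial linear models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Golubev and Härdle showed that a penalized least squares estimator with a data-driven penalty is second order minimax in the partial linear model. We give a short proof of this theorem for the same estimator, with one of its hypotheses removed. An exact orthogonal decomposition and a Gaussian change of measure reduce the problem to a sequence model, where an elementary oracle inequality applies. A short proof of the matching lower bound is included.

*Mathematics Subject Classification.* Primary 62G05; secondary 62G20.

*Key words and phrases.* Partial linear model, second order risk, unbiased risk estimation, change of measure.

## 1 Introduction

Suppose that $\theta\in\mathbf R^d$ is to be recovered from the data

$$Y_i=\theta^\top Z_i+m(X_i)+\xi_i,\qquad i=1,\dots,n. \tag{1}$$

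The $X_i$ are independent and uniform on $[0,1]$, and the errors $\xi_i$ are i.i.d. and independent of $X=(X_1,\dots,X_n)$. The vectors $Z_i$ are nonrandom, and $V=n^{-1}\sum_i Z_iZ_i^\top$ is nonsingular. For an integer $\beta\ge1$, the nuisance function lies in

$$W_2^\beta=\Big\{m:\ \int_0^1\{m^{(\beta)}(t)\}^2dt\le L,\quad \int_0^1m(t)\,dt=0\Big\}.$$

Under $\mathcal N(0,\sigma^2)$ errors many estimators attain the first order risk $\sigma^2V^{-1}/n$; see Heckman (1986), Rice (1986) and Speckman (1988). Building on Pinsker (1980), Golubev and Härdle (1997) found the exact second term of the minimax risk. Their main result, Theorem 3 of that paper, says that this term is attained by a penalized least squares estimator which does not use $L$.

Their proof expands the estimation error into six terms. It splits the sums at the end of the subsample used for tuning, and then bounds the squares and cross products of the pieces. It rests on seven lemmas, two of which are stated without proof. The subject is continued in Golubev and Härdle (2000, 2002), where, according to Dalalyan (2007), adaptation again relies on sample splitting. Dalalyan, Golubev and Tsybakov (2006), Dalalyan (2007) and Castillo (2007) treat shift and period models. We know of no essentially different proof for (1).

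The purpose of this note is to replace the expansion by three observations.

1. The error is the sum of a centred Gaussian variable and a term independent of it, so there are no cross products to estimate.
2. Apart from a small remainder, the second term is a weighted sum of the values at the $X_i$ of a random function. One likelihood ratio bound lets us treat this function as independent of $X$, so no sum has to be split.
3. The admissible filters lie in a few subspaces of bounded dimension, so the oracle inequality follows from a union bound.

Each step has antecedents. The first is the invariance argument of Kackar and Harville (1984) for mixed models. Gaussian laws are compared conditionally on a random design in Reiß (2008), and the one-sided comparison used here is a bound on the approximate max-information of Dwork et al. (2015). General oracle inequalities for unbiased risk estimation are due to Kneip (1994) and Cavalier et al. (2002). We use the ideas of these papers but none of their theorems.

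Section 2 states the lower bound. Section 3 reduces the risk of a penalized estimator to a risk in a sequence model. The main theorem is in Section 4, and the proofs are in Section 5.

## 2 A lower bound

Let $1,\psi_1,\psi_2,\dots$ be the orthonormal basis of $L_2[0,1]$ formed by the solutions of

$$(-1)^\beta\psi_k^{(2\beta)}=a_k^2\psi_k,\qquad \psi_k^{(j)}(0)=\psi_k^{(j)}(1)=0,\quad \beta\le j<2\beta, \tag{2}$$

with $0\le a_1\le a_2\le\dots$. Golubev and Härdle write $\lambda_k^{-1/2}$ for $a_k$. For $k<\beta$ we have $a_k=0$, and $\psi_k$ is a polynomial of degree less than $\beta$. We use the classical facts

$$\sup_k\|\psi_k\|_\infty<\infty,\qquad a_k\asymp k^\beta\ \ (k\ge\beta),\qquad W_2^\beta=\Big\{\sum_k\nu_k\psi_k:\ \sum_ka_k^2\nu_k^2\le L\Big\}; \tag{3}$$

see Shang and Cheng (2013, Proposition 2.2). Throughout, $\nu_k$ are the coefficients of $m$.

Pinsker's filter $q$ and its risk $\Delta_n$ are defined by

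$$q_k=[1-\mu_0a_k]_+,\qquad \frac{\sigma^2}{n}\sum_ka_kq_k=L\mu_0,\qquad \Delta_n=\frac{\sigma^2}{n}\sum_kq_k. \tag{4}$$

The equation for $\mu_0$ is a rearrangement of equation (24) of Golubev and Härdle (1997). Since $\sum a_kq_k\asymp\mu_0^{-1-1/\beta}$, it gives

$$\mu_0^2\asymp\Delta_n\asymp n^{-2\beta/(2\beta+1)},\qquad \#\{k:q_k>0\}\asymp n^{1/(2\beta+1)}. \tag{5}$$

The following bound is theirs. It shows that the main theorem is sharp and plays no part in its proof.

**Theorem 1** *Let the errors have an absolutely continuous density with finite Fisher information $I_\xi$, and put $\sigma^2=1/I_\xi$ in (4). Let $V$ and $V^{-1}$ be bounded, and let $\Theta$ be a fixed ball in $\mathbf R^d$. Then for every estimator $\widehat\theta$ and every $w\in\mathbf R^d$*

$$\sup_{m\in W_2^\beta}\sup_{\theta\in\Theta}\mathbf E\{w^\top(\widehat\theta-\theta)\}^2\ge\frac{w^\top V^{-1}w}{n}\big[\sigma^2+\{1+o(1)\}\Delta_n\big].$$

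## 3 An upper bound

In this section and the next, the errors are $\mathcal N(0,\sigma^2)$ and $V$ is only assumed nonsingular. Fix $\delta>0$ and take integers

$$N=\lfloor\sqrt n\log^{-2-\delta}n\rfloor,\qquad \lfloor n\log^{-2-\delta}n\rfloor\le T\le n/2. \tag{6}$$

The pilot estimator of $\nu=(\nu_1,\dots,\nu_N)^\top$ is

$$\widehat\nu=\arg\min_{c\in\mathbf R^N}\min_{t\in\mathbf R^d}\sum_{i=1}^T\Big(Y_i-t^\top Z_i-\sum_{k=1}^Nc_k\psi_k(X_i)\Big)^2. \tag{7}$$

A *filter* is a sequence $h$ in $[0,1]$ with $h_k=1$ for $k<\beta$ and $h_k=0$ for $k>N$. Given a filter $h^*=h^*(\widehat\nu)$, let $(\theta^*,\nu^*)$ minimize over $(t,c)$ the criterion

$$\frac1{\sigma^2}\sum_{i=1}^n\Big(Y_i-t^\top Z_i-\sum_{k=1}^Nc_k\psi_k(X_i)\Big)^2+\frac n{\sigma^2}\sum_{k=1}^N\frac{1-h_k^*}{h_k^*}\,c_k^2+\frac{\|t\|^2}{n^2}. \tag{8}$$

Here $h_k^*=0$ forces $c_k=0$. If (7) or (8) has several minimizers, any measurable choice will do.

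We compare this procedure with its analogue in the sequence model

$$\widehat\nu_k=\nu_k+\sigma T^{-1/2}\eta_k,\qquad \widetilde\nu_k=\nu_k+\sigma n^{-1/2}\eta_k',\qquad k\le N. \tag{9}$$

The pairs $(\eta_k,\eta_k')$ are independent and Gaussian, with standard marginals and correlation $\rho=\sqrt{T/n}$. Write $\mathbf E_0$ for expectation in this model. The loss of a filter is

$$\mathcal L[h]=\sum_{k\le N}(\nu_k-h_k\widetilde\nu_k)^2+\sum_{k>N}\nu_k^2.$$

Matrix inequalities below are inequalities between quadratic forms.

**Theorem 2** *Fix $A$. Uniformly in $m\in W_2^\beta$, in $\|\theta\|\le A$ and in the measurable rule $h^*(\cdot)$,*

$$\mathbf E(\theta^*-\theta)(\theta^*-\theta)^\top\le\frac{V^{-1}}n\Big[\sigma^2+\{1+o(1)\}\,\mathbf E_0\mathcal L[h^*(\widehat\nu)]+O(n^{-2})\Big]. \tag{10}$$

**Remark 1.** For a nonrandom filter, (10) is the Gaussian case of the upper half of the risk expansion in Golubev and Härdle (1997, Theorem 2). Their expansion for other error laws is neither used nor reproved here.

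## 4 An adaptive estimator

Let $\mathcal H_n$ consist of the filters with $h_k=[1-\mu a_k]_+$ for $k\le N$, where $\mu\ge0$. Golubev and Härdle choose

$$h^*=\arg\min_{h\in\mathcal H_n}L_n[h],\qquad L_n[h]=\sum_{k=1}^N\Big(\widehat\nu_k^2-\frac{\sigma^2}T\Big)(h_k^2-2h_k)+\frac{\sigma^2}n\sum_{k=1}^Nh_k^2. \tag{11}$$

Ties are broken by a fixed rule, for instance by taking the least $\mu$.

**Theorem 3** *Let the errors be $\mathcal N(0,\sigma^2)$, and let $\theta^*$ be given by (6)–(8) and (11). For every $A$, uniformly in $m\in W_2^\beta$ and $\|\theta\|\le A$,*

$$\mathbf E(\theta^*-\theta)(\theta^*-\theta)^\top\le\frac{\sigma^2V^{-1}}n\Big(1+\frac{1+o(1)}n\sum_{k=1}^\infty q_k\Big). \tag{12}$$

**Remark 2.** With the smallest $T$ in (6), this is Theorem 3 of Golubev and Härdle (1997). Their condition (21), that the first $T$ observations contribute a vanishing share of $V$, is not needed. The choice $T=n$ is not covered, because the law in (9) then degenerates.

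## 5 Proofs of the theorems

Dividing $Y_i$, $Z_i$, $m$ and $\xi_i$ by $\sigma$, we may assume $\sigma=1$. Fix $w$ with $w^\top V^{-1}w=n$. We take $n$ large and write $C$ for constants that do not depend on $n,m,\theta,w$. A quantity is *negligible* if it is uniformly $O(n^{-p})$ for every $p$.

For independent standard normal $z_k$ and $|c_k|\le1/4$,

$$\mathbf E\exp\sum_k\{b_kz_k+c_k(z_k^2-1)\}=\prod_k\frac{\exp\{b_k^2/(2-4c_k)-c_k\}}{\sqrt{1-2c_k}}\le\exp(\|b\|^2+2\|c\|^2). \tag{13}$$

### 5.1 Proof of Theorem 1

Like Golubev and Härdle, we combine Pinsker's prior with the van Trees inequality. Using the inequality in a single direction avoids inverting the information matrix.

In this subsection $k$ runs over the indices with $0<q_k<1$, and $S=n^{-1}\sum_kq_k\sim\Delta_n$. Fix $\kappa\in(0,1)$. Let the $\nu_k$ be independent $\mathcal N(0,\kappa q_k/\{n(1-q_k)\})$, and let the other coefficients vanish. Independently, give $\theta$ a fixed smooth density with finite Fisher information, supported in a cube inside $\Theta$.

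By (4), $\sum a_k^2\nu_k^2=\sum p_kz_k^2$, where $\sum p_k=\kappa L$ and $0\le p_k\le(n\mu_0^2)^{-1}$. Markov's inequality and (13) with $c_k=(1-\kappa)n\mu_0^2p_k/4$ give

$$\mathbf P\{m\notin W_2^\beta\}\le\exp\{-(1-\kappa)^2Ln\mu_0^2/8\},$$

which is negligible. Clipping $w^\top\widehat\theta$ to the interval $w^\top\Theta$ does not increase the risk and bounds the loss by $Cn$. It therefore suffices to bound the Bayes risk from below.

The van Trees inequality (Gill and Levit, 1995) states that, for any vector $v$, the Bayes quadratic risk for a linear functional $g^\top\vartheta$ is at least $(g^\top v)^2/(v^\top Jv)$. Here $J$ is the sum of the mean Fisher information matrix of the data and that of the prior. Put

$$\Psi=(\psi_k(X_i)),\qquad H=\mathrm{diag}(q_k),\qquad b=V^{-1}w/n,\qquad u=(b^\top Z_i)_{i\le n},$$

so that $w^\top b=\|u\|=1$. Apply the inequality conditionally on $X$, with $\vartheta=(\theta,\nu)$, $v=(b,c)$ and $c=-H\Psi^\top u/n$. By Jensen's inequality the Bayes risk is at least $1/\mathbf E\,v^\top Jv$, where

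$$v^\top Jv=\|u+\Psi c\|^2+\sum_k\frac{n(1-q_k)}{\kappa q_k}c_k^2+O(n^{-1}).$$

Each coordinate of $\Psi^\top u$ has second moment one. The entries of $K=\Psi H\Psi^\top$ satisfy $\mathbf EK_{ij}K_{il}=0$ for $j\ne l$, because the $\psi_k$ are centred. Hence

$$\mathbf E\|Ku\|^2=(n-1)\sum_kq_k^2+\mathbf EK_{11}^2\le n\sum_kq_k^2+Cn^2S^2,$$

and

$$\mathbf E\,v^\top Jv\le1-2S+\frac1n\sum_k\Big\{q_k^2+\frac{q_k(1-q_k)}\kappa\Big\}+C(S^2+n^{-1})\le1-(2-\kappa^{-1})S+o(S).$$

The Bayes risk is thus at least $1+(2-\kappa^{-1})S+o(S)$. Let $\kappa\uparrow1$. ∎

### 5.2 Proof of Theorem 2

As is usual for ridge regression, we regard the last term of (8) as $d$ further observations. Append $d$ zeros to the vector $Y$, the block $I/n$ to the matrix $Z$ with rows $Z_i^\top$, and $-\theta/n$ to the vector $\xi$. Identify a function $f$ with the vector $(f(X_1),\dots,f(X_n),0,\dots,0)^\top\in\mathbf R^{n+d}$. Norms of functions carry subscripts; all other norms are Euclidean or operator norms.

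Let $\Psi$ have columns $\psi_1,\dots,\psi_N$, and let $r=\sum_{k>N}\nu_k\psi_k$. Then

$$Y=Z\theta+\Psi\nu+r+\xi,\qquad \|r\|_2\le CN^{-1},\qquad\|r\|_\infty\le CN^{-1/2}, \tag{14}$$

where the bounds follow from (3) and the Cauchy–Schwarz inequality.

Put $u=Z(Z^\top Z)^{-1}w$. Since $Z^\top Z\ge nV$, we have $\|u\|\le1$. Minimization of (8) in $t$ gives $\theta^*=(Z^\top Z)^{-1}Z^\top(Y-\Psi\nu^*)$. With $e=\nu-\nu^*$, this yields

$$D:=w^\top(\theta^*-\theta)=u^\top\xi+u^\top(\Psi e+r). \tag{15}$$

Our task is to bound $\mathbf ED^2$.

Let $Q_n$ be the orthogonal projection onto the vectors orthogonal to the columns of $Z$. Let $Q_T$ project onto those of them that are supported on the first $T$ coordinates. Then $Q_TQ_n=Q_T$ and $Q_nu=0$. Put $G_s=s^{-1}\Psi^\top Q_s\Psi$ for $s=T,n$.

**Lemma 1** *Let $1\le x\le T/N$. There is an event $\mathcal B$, determined by $X$, with $\mathbf P(\mathcal B^c)\le CNe^{-x/C}$, on which for $s=T,n$*

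$$\|\Psi^\top u\|^2\le CNx,\qquad\|G_s-I\|^2\le CNx/T,\qquad s^{-1}\|\Psi^\top Q_sr\|^2\le Cx/N.$$

*Proof.* Let $\phi=(\psi_1,\dots,\psi_N,Nr)^\top$ and $\Phi=(\Psi,Nr)$. The components of $\phi$ are centred, and their squared supremum norms add up to at most $CN$. The matrix $\Gamma=\mathbf E\phi(X_1)\phi(X_1)^\top=\mathrm{diag}(I,N^2\|r\|_2^2)$ is bounded. Each $Q_s$ is a coordinate projection minus a projection of rank at most $d$. So, for at most $d$ nonrandom unit vectors $v_j$,

$$\Phi^\top Q_s\Phi-s\Gamma=\sum_{i\le s}M_i-\sum_j(\Phi^\top v_j)(\Phi^\top v_j)^\top,\qquad M_i=\phi(X_i)\phi(X_i)^\top-\Gamma.$$

Hoeffding's inequality states that $\mathbf P\{|v^\top f|>\sqrt x\,\|f\|_\infty\}\le2e^{-x/2}$ for centred $f$ and $\|v\|\le1$. Applied to each column of $\Phi$, it gives $\|\Phi^\top v\|^2\le CNx$ for $v=u$ and all $v=v_j$, outside an event of the allowed probability.

The matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) states that independent centred symmetric matrices of order $p$, with $\|M_i\|\le K$ and $\|\sum\mathbf EM_i^2\|\le B$, satisfy

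$$\mathbf P\Big\{\Big\|\sum M_i\Big\|\ge y\Big\}\le2p\exp\{-y^2/(2B+2Ky/3)\}.$$

Take $K=CN$, $B=CNs$ and $y=\sqrt{Nxs}$. Since $Nx\le s$, we obtain $\|\Phi^\top Q_s\Phi-s\Gamma\|\le C\sqrt{Nxs}$ with the required probability. Both $s(G_s-I)$ and $N\Psi^\top Q_sr$ are blocks of this matrix. ∎

For the rest of this subsection put $\varepsilon=\log^{-\delta/6}n$ and $x=\varepsilon^{-2}\log n$. Then $\mathbf P(\mathcal B^c)$ is negligible, and by (6)

$$N^2x^2/T\le2\varepsilon^2. \tag{16}$$

On $\mathcal B$ define $\zeta=(\eta,\eta')\in\mathbf R^{2N}$ by

$$\eta=T^{-1/2}G_T^{-1}\Psi^\top Q_T(r+\xi),\qquad\eta'=n^{-1/2}\Psi^\top Q_n(r+\xi). \tag{17}$$

Eliminating $t$ from (7) shows that $\widehat\nu=\nu+T^{-1/2}\eta$. Under $\mathbf E_0$, let $\zeta$ instead have the law specified in (9) and be independent of $X$.

**Lemma 2** *Suppose that the extended vector $\xi$ is standard normal in $\mathbf R^{n+d}$ and independent of $X$. If $0\le F(X,\zeta)\le Cn^2(1+\|\zeta\|^2)$, then $\mathbf EF\mathbf 1_{\mathcal B}\le e^\varepsilon\,\mathbf E_0F$ up to a negligible term.*

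*Proof.* Condition on a design in $\mathcal B$. Then $\zeta$ is Gaussian under both $\mathbf E$ and $\mathbf E_0$, with respective covariances

$$\Sigma=\begin{pmatrix}G_T^{-1}&\rho I\\ \rho I&G_n\end{pmatrix},\qquad\Sigma_0=\begin{pmatrix}I&\rho I\\ \rho I&I\end{pmatrix}\ge(1-2^{-1/2})I.$$

Choose linear coordinates in which $\Sigma_0=I$ and $\Sigma$ is diagonal. Under $\mathbf E$ the coordinates of $\zeta$ are $b_k+\sqrt{1+c_k}\,z_k$, $k\le2N$, with independent standard normal $z_k$. Lemma 1 gives $\|b\|^2\le Cx/N$ and $c_k^2\le CNx/T$. Hence $x\max|c_k|\to0$, and by (16)

$$x^2(\|b\|^2+\|c\|^2)\le C\varepsilon^2x=C\log n.$$

The density $\Lambda$ of the first law with respect to the second satisfies

$$\log\Lambda=\sum_k\Big\{b_k\sqrt{1+c_k}\,z_k+\frac{c_k}2(z_k^2-1)+\frac{b_k^2+c_k-\log(1+c_k)}2\Big\}.$$

So (13) gives $\mathbf E(\Lambda^x|X)\le n^C$, and therefore $\mathbf P(\Lambda>e^\varepsilon|X)\le n^{C-1/\varepsilon}$. By the Cauchy–Schwarz inequality, this event contributes a negligible amount to $\mathbf E(F|X)$. Its complement contributes at most $e^\varepsilon\mathbf E_0(F|X)$. Integrate over $X$. ∎

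*Proof of Theorem 2.* Work first on $\mathcal B$, and let $H=\mathrm{diag}(h_1^*,\dots,h_N^*)$. After $t$ is eliminated, the normal equations of (8) are $H(G_ne+n^{-1/2}\eta')=(I-H)\nu^*$, that is,

$$e+H(G_n-I)e=e_0,\qquad\text{where }\ e_0=\nu-H(\nu+n^{-1/2}\eta'). \tag{18}$$

The vector $e_0$ is a function of $\zeta$ alone, and $\|e_0\|^2+\|r\|_2^2=\mathcal L[h^*]$. By (18), $\|e-e_0\|\le2\|G_n-I\|\,\|e_0\|$. Lemma 1 and (16) now give

$$\{u^\top(\Psi e+r)\}^2\le F:=\big\{|u^\top(\Psi e_0+r)|+C\varepsilon\|e_0\|\big\}^2. \tag{19}$$

Since $h_k^*=1$ for $k<\beta$, we have $\|e_0\|\le C+\|\eta'\|$. Thus $F$ meets the growth condition of Lemma 2.

Next we make the extended noise Gaussian. Fix $X$ and $\xi_1,\dots,\xi_n$. Then $\eta$, and hence $H$, does not depend on $\theta$. By (15), (17) and (18), $D$ is an affine function $\alpha+b^\top\theta$ of $\theta$. For $\|\theta\|\le A$ the Cauchy–Schwarz inequality gives

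$$D^2\le(1+A^2/n^2)(\alpha^2+n^2\|b\|^2).$$

The last factor is the mean of $D^2$ over $\theta\sim\mathcal N(0,n^2I)$. At the cost of the factor $1+A^2/n^2$, we may therefore bound $\mathbf ED^2\mathbf 1_{\mathcal B}$ as if $\xi$ were standard normal in $\mathbf R^{n+d}$.

In that case $u^\top\xi$ is centred, has variance at most one, and is independent of $(X,Q_n\xi)$. The second term of (15) is a function of $(X,Q_n\xi)$. The cross product has mean zero, and so

$$\mathbf ED^2\mathbf 1_{\mathcal B}\le1+\mathbf EF\mathbf 1_{\mathcal B}.$$

Under $\mathbf E_0$ the function $f=\sum_ke_{0k}\psi_k+r$ is independent of $X$ and integrates to zero. Hence

$$\mathbf E_0\{(u^\top f)^2\,|\,\zeta\}=\|f\|_2^2\sum_{i\le n}u_i^2\le\mathcal L[h^*],$$

and $\mathbf E_0F\le(1+C\varepsilon)^2\mathbf E_0\mathcal L[h^*]$. Applying Lemma 2 and returning to a fixed $\theta$, we obtain

$$\mathbf ED^2\mathbf 1_{\mathcal B}\le1+(1+C\varepsilon)\,\mathbf E_0\mathcal L[h^*]+O(n^{-2}). \tag{20}$$

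It remains to show that $\mathbf ED^2\mathbf 1_{\mathcal B^c}$ is negligible. Let $\nu^0$ be $\nu$ with the entries of index $k\ge\beta$ replaced by zero, and let $y=Y-Z\theta-\Psi\nu^0$. The function $\sum_{k\ge\beta}\nu_k\psi_k$ is uniformly bounded by (3), so $\mathbf E(\|y\|^2|X)\le Cn$. The value of (8) at $(\theta,\nu^0)$ is $\|y\|^2$, whence

$$\|\theta^*\|/n\le\|Y-Z\theta^*-\Psi\nu^*\|\le\|y\|. \tag{21}$$

Since $\|w\|^2\le n\|V\|$, it follows that $\mathbf ED^2\mathbf 1_{\mathcal B^c}\le Cn^4\|V\|\,\mathbf P(\mathcal B^c)$. This is negligible whenever $\|V\|$ grows at most polynomially in $n$. Section 5.4 gives the same conclusion for arbitrary $V$. Together with (20), this proves (10). ∎

### 5.3 Proof of Theorem 3

By Theorem 2 and (5), it is enough to prove that $\mathbf E_0\mathcal L[h^*]\le\{1+o(1)\}\Delta_n$. We work in the sequence model (9). Sums without limits run over $k\le N$.

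**Lemma 3** *There is a random variable $\ell$ with $\mathbf E_0\ell^2\le C\log^2n$ such that, for all $h\in\mathcal H_n$ and all polynomials $p$ of degree at most two,*

$$\Big|\sum p(h_k)\nu_k\eta_k\Big|\le\ell\Big\{\sum p(h_k)^2\nu_k^2\Big\}^{1/2},\qquad\Big|\sum p(h_k)(\eta_k^2-1)\Big|\le\ell\Big\{\sum p(h_k)^2\Big\}^{1/2},$$

*and the same holds with $\eta'$ in place of $\eta$.*

*Proof.* If $h$ has $j$ nonzero entries, then $p(h_k)$ is a quadratic in $a_k$ for $k\le j$ and a constant for $k>j$. So the vector $(p(h_k))$ lies in a nonrandom space $S_j$ of dimension at most four. The vector $(p(h_k)\nu_k)$ lies in the image $S_j'$ of $S_j$ under coordinatewise multiplication by $\nu$.

Fix orthonormal bases of these spaces for $0\le j\le N$. Form the inner products of $\eta$ and $\eta'$ with the basis vectors of the $S_j'$, and of $(\eta_k^2-1)$ and $(\eta_k'^2-1)$ with those of the $S_j$. Let $\ell$ be twice the largest of their absolute values. The stated bounds follow from the Cauchy–Schwarz inequality.

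There are at most $16(N+1)$ inner products $U$, and each satisfies $\mathbf E_0e^{\pm U/4}\le e^{1/8}$ by (13). Thus $\mathbf P_0\{\ell>8t\}\le CNe^{-t}$, which gives the moment bound. ∎

*Proof of Theorem 3.* Put $R[h]=\sum_{k=1}^\infty(1-h_k)^2\nu_k^2+n^{-1}\sum h_k^2$. Expanding the squares, we find

$$L_n[h]=R[h]+\frac2{\sqrt T}\sum(1-h_k)^2\nu_k\eta_k+\frac1T\sum(h_k^2-2h_k)(\eta_k^2-1)+U_0,$$

$$\mathcal L[h]=R[h]-\frac2{\sqrt n}\sum h_k(1-h_k)\nu_k\eta_k'+\frac1n\sum h_k^2(\eta_k'^2-1),$$

where $U_0$ does not depend on $h$. Let $\gamma=4\ell\sqrt n/T$. By Lemma 3, for all $h\in\mathcal H_n$ at once,

$$|L_n[h]-U_0-R[h]|\le\gamma\sqrt{R[h]},\qquad|\mathcal L[h]-R[h]|\le\gamma\sqrt{R[h]}. \tag{22}$$

By (5), $q\in\mathcal H_n$ for large $n$, so $L_n[h^*]\le L_n[q]$. The first bound in (22) then gives

$$R[h^*]-R[q]\le\gamma\big(\sqrt{R[h^*]}+\sqrt{R[q]}\big),$$

that is, $\sqrt{R[h^*]}\le\sqrt{R[q]}+\gamma$. The second bound gives

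$$\sqrt{\mathcal L[h^*]}\le\sqrt{R[q]}+2\gamma.$$

Since $1-q_k\le\mu_0a_k$, with equality when $q_k>0$, (3) and (4) yield

$$R[q]\le L\mu_0^2+\frac1n\sum q_k^2=\frac1n\sum\{q_k(1-q_k)+q_k^2\}=\Delta_n.$$

Finally, $\mathbf E_0\gamma^2\le Cn^{-1}\log^{6+2\delta}n=o(\Delta_n)$. Minkowski's inequality completes the proof. ∎

### 5.4 Designs of arbitrary size

This subsection is needed only if $\|V\|$ is not bounded by a power of $n$. We show that $\mathbf ED^2\mathbf 1_{\mathcal B^c}$ is still negligible, in the notation of Section 5.2.

Let $\tau=\min_{\|c\|=1}\|Q_n\Psi c\|$. The residual in (21) equals $Q_n\{y-\Psi(\nu^*-\nu^0)\}$, so $\tau\|\nu^*-\nu^0\|\le2\|y\|$. Also $D=u^\top\{y-\Psi(\nu^*-\nu^0)\}$ and $\|\Psi\|\le C\sqrt{nN}\le n$. Hence $\mathbf E(D^2|X)\le Cn^3(1+\tau^{-2})$, and it suffices to show that $\mathbf E\tau^{-2}\mathbf 1\{\tau<1\}$ is negligible.

We use the Turán–Nazarov inequality (Nazarov, 1993). If $g(s)$ is a linear combination of at most $M$ functions $e^{\omega_js}$, $\omega_j\in\mathbf C$, and $\Omega\subset[0,1]$ has measure $|\Omega|>0$, then

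$$\sup_{[0,1]}|g|\le e^{\max|\mathrm{Re}\,\omega_j|}\,(C/|\Omega|)^{M}\sup_\Omega|g|,$$

with an absolute constant $C$.

Take $g=\sum_{k\le N}c_k\psi_k-c_0$, where $\sum_{k=1}^Nc_k^2=1$ and $c_0\in\mathbf R$. Then $\sup|g|\ge\|g\|_2\ge1$. By (2) and (3), $g$ is a polynomial of degree less than $\beta$ plus at most $2\beta N$ exponentials with $|\omega_j|\le CN$. The polynomial is a uniform limit of combinations of $\beta$ exponentials: replace $s$ by $(e^{\omega s}-1)/\omega$ and let $\omega\to0$. So the inequality applies with $M=3\beta N$, and for $0<t<1$

$$\mathbf P\{|g(X_1)|<3t\}\le Ct^{1/M}. \tag{23}$$

Now use the standard net argument for a least singular value. If $\tau<t$, then $\|\Psi c-z\|<t$ for a unit vector $c$ and some $z$ in the column space of $Z$ with $\|z\|\le n$. Approximate $c$ within $t/n$ and $z$ within $t$. Then $\|\Psi c-z\|<3t$ for one of at most $(3n/t)^{N+d}$ nonrandom pairs $(c,z)$. Apply (23) to each of the $n$ independent coordinates. Since $N^2=o(n)$,

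$$\mathbf P\{\tau<t\}\le(3n/t)^{N+d}(Ct^{1/M})^n\le t^3(Ct^{1/(2M)})^n.$$

The right side is at most $t^3$ for $t\le t_0=e^{-CN}$.

Lemma 1, with $x$ a small multiple of $T/N\ge\sqrt n/2$, gives $\mathbf P\{\tau<1\}\le CNe^{-\sqrt n/C}$. Therefore

$$\mathbf E\tau^{-2}\mathbf 1\{\tau<1\}\le t_0^{-2}\,CNe^{-\sqrt n/C}+3t_0.$$

This is negligible because $\log n=o(N)$ and $N=o(\sqrt n)$. ∎

## References

[1] Castillo, I. (2007). Semi-parametric second-order efficient estimation of the period of a signal. *Bernoulli* **13** 910–932.

[2] Cavalier, L., Golubev, G.K., Picard, D. and Tsybakov, A.B. (2002). Oracle inequalities for inverse problems. *Ann. Statist.* **30** 843–874.

[3] Dalalyan, A.S. (2007). Stein shrinkage and second-order efficiency for semiparametric estimation of the shift. *Math. Methods Statist.* **16** 42–62.

[4] Dalalyan, A.S., Golubev, G.K. and Tsybakov, A.B. (2006). Penalized maximum likelihood and semiparametric second-order efficiency. *Ann. Statist.* **34** 169–201.

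[5] Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O. and Roth, A. (2015). Generalization in adaptive data analysis and holdout reuse. arXiv:1506.02629.

[6] Gill, R.D. and Levit, B.Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

[7] Golubev, G. and Härdle, W. (1997). On adaptive estimation in partial linear models. Preprint, Sonderforschungsbereich 373, Humboldt-Universität zu Berlin.

[8] Golubev, G. and Härdle, W. (2000). Second order minimax estimation in partial linear models. *Math. Methods Statist.* **9** 160–175.

[9] Golubev, G. and Härdle, W. (2002). On adaptive smoothing in partial linear models. *Math. Methods Statist.* **11** 98–117.

[10] Heckman, N.E. (1986). Spline smoothing in a partly linear model. *J. Roy. Statist. Soc. Ser. B* **48** 244–248.

[11] Kackar, R.N. and Harville, D.A. (1984). Approximations for standard errors of estimators of fixed and random effects in mixed linear models. *J. Amer. Statist. Assoc.* **79** 853–862.

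[12] Kneip, A. (1994). Ordered linear smoothers. *Ann. Statist.* **22** 835–866.

[13] Nazarov, F.L. (1993). Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *Algebra i Analiz* **5**, no. 4, 3–66. Translation in *St. Petersburg Math. J.* **5** (1994) 663–717.

[14] Pinsker, M.S. (1980). Optimal filtering of square integrable signals in Gaussian white noise. *Problems Inform. Transm.* **16** 120–133.

[15] Reiß, M. (2008). Asymptotic equivalence for nonparametric regression with multivariate and random design. *Ann. Statist.* **36** 1957–1982.

[16] Rice, J.A. (1986). Convergence rates for partially splined models. *Statist. Probab. Lett.* **4** 203–208.

[17] Shang, Z. and Cheng, G. (2013). Local and global asymptotic inference in smoothing spline models. *Ann. Statist.* **41** 2608–2638.

[18] Speckman, P. (1988). Kernel smoothing in partial linear models. *J. Roy. Statist. Soc. Ser. B* **50** 413–436.

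[19] Tropp, J.A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12** 389–434.
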